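# The order of the SQP method for parabolic boundary control without Tikhonov term depends on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method for a box-constrained parabolic tracking problem with nonlinear boundary condition on a smooth domain in $\mathbb R^n$, allowing the Tikhonov parameter $\lambda$ to vanish. The second variation is assumed to be coercive in the state norm along all solutions of the linearized equation. Then states and multipliers converge locally r-quadratically if $n\le3$, and with r-order at least $5/3$ in every dimension, uniformly in $\lambda\in[0,1]$. For every sufficiently large $n$ we construct a problem with $\lambda=0$ that satisfies the assumptions and has a convergent SQP sequence of r-order less than 2.

**AMS subject classification.** 49M15, 49K20, 49K40.

**Keywords.** Sequential quadratic programming, parabolic boundary control, bang-bang and singular controls, weighted positivity.

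## 1 Introduction

We consider the Sequential Quadratic Programming (SQP) method for the following problem.

(P) Minimize
$$\frac12\int_0^T\!\!\int_\Gamma\{(w-q)^2+\lambda u^2\}\,dS\,dt$$
subject to
$$w_t=\Delta w-w\ \text{ in }\Omega,\qquad w(0)=0,\qquad \partial_\nu w=b(w)+u\ \text{ on }\Gamma,\qquad |u|\le1 .\tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$. The target $q$ is bounded and $0\le\lambda\le1$. The functions $b,b',b''$ are bounded and Lipschitz.

For $\lambda>0$, Tröltzsch [14] proved local quadratic convergence in every dimension. To pass from one space dimension to $n$, he lifts a Lipschitz estimate from $L_2$ to $L_\infty$ by bootstrapping, first in space and then in time. Each round divides by $\lambda$, and the number of rounds grows with $n$. We ask whether this reflects a property of the method: *when $\lambda$ is not available, does the dimension affect the order of convergence?*

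It does. Under the second order condition (SSC) of Section 3, which is the condition of [14] with the control norm removed from its right hand side, we prove the following.

- States and multipliers converge r-quadratically for $n\le3$, and with r-order at least $5/3$ for all $n$. Radius and rate are independent of $\lambda\in[0,1]$. Nothing is assumed about the switching set, so singular arcs are allowed (Theorem 6.2).
- For all large $n$, r-quadratic convergence can fail at $\lambda=0$. This happens for a smooth $b$, at a unique global solution, with strictly convex subproblems (Theorem 7.2).

The later theory for $\lambda>0$ is developed in Tröltzsch [15], Hoppe and Neitzel [9], and Casas and Mateos [2], [3]. The last two papers assume a no-gap condition and strict complementarity. For fixed $\lambda$ their second order condition is weaker than ours, but the constants in all these works depend on $\lambda$.

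For $\lambda=0$, second order conditions in the state norm go back to Casas [1], and stability is studied by Domínguez Corella, Jork and Veliov [6]. Newton-type methods are analysed by Preininger, Scarinci and Veliov [13] for ordinary differential equations and by D. and G. Wachsmuth [16] for partial differential equations. Both treat bang-bang solutions under conditions on the zeros of the switching function.

We replace the bootstrapping by *weighted positivity*, an idea introduced by Maz'ya for higher order elliptic equations; see [11], and Eilertsen [7] for the fractional Laplacian. In that theory, too, high dimensions behave differently [12]. Our operator is $|\partial_t-\Delta_\Gamma+1|$. On radial functions in high dimension it resembles the square root of a wave operator, and this is the source of the counterexample.

## 2 Integral equation method

Put $m=n-1$, $D=n+1$ and $\Sigma=(0,T)\times\Gamma$. Functions on $\Sigma$ are extended by zero. For $z=(t,\xi)$ and $z'=(t',\xi')$ let $\varrho=\max\{|t-t'|^{1/2},|\xi-\xi'|\}$, and let $Q_r(z)$ be the $\varrho$-ball. Sums and suprema over radii run through $2^{-j}r_0$, $j\ge0$, where $r_0\ge1$ exceeds the diameter of $\Sigma$. Constants $c,C$ never depend on $\lambda$.

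Let $Ku$ be the trace of the solution of (1.1) for $b=0$. The state equation for the trace $x$ reads $x=K(b(x)+u)$. For $\beta\in L_\infty$ put $K_\beta=(1-K\beta)^{-1}K$.

On $\mathbb R\times\Gamma$ we use $A=1-\Delta_\Gamma$, $H=\partial_t+A$ and
$$\Lambda=H^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sH})\frac{ds}{s^{3/2}},\qquad J=H^{-1/2}=\int_0^\infty e^{-sH}\frac{ds}{\sqrt{\pi s}},\tag{2.1}$$
where $(e^{-sH}f)(t)=e^{-sA}f(t-s)$. The kernel of $e^{-sA}$ is at most $Cs^{-m/2}e^{-c|\xi-\xi'|^2/s}$. In $L_\infty$ we have $\|\nabla e^{-sA}\|\le Cs^{-1/2}$ and $\|Ae^{-sA}\|\le C/s$. A smooth partition of the integral in (2.1) gives, on $\Sigma$, $J=\sum_rJ_r$, where $J_r$ involves only $s\approx r^2$.

Let $\mathcal S$ be the class of Volterra operators on $\Sigma$ with kernel $O(\varrho^{-n})$. They and their adjoints are dominated by
$$If(z)=\int_\Sigma\varrho(z,z')^{-n}|f(z')|\,dz' .$$
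A product of two such operators has kernel $O(\varrho^{1-n})$, so $I(If)\le C\,If$. A sufficiently high power has a bounded kernel. The Neumann series therefore shows that $(1+S)^{-1}-1\in\mathcal S$ for $S\in\mathcal S$.

**Lemma 2.1** *We have $K_\beta=(1+S)J$ with $S\in\mathcal S$, uniformly for bounded $\|\beta\|_\infty$. Moreover,*
$$|K^*f(z)-K^*f(z')|\le C\varrho\log(2+1/\varrho)\,\|f\|_\infty.\tag{2.2}$$

**Proof.** Green's formula and the jump relations [5] give $(1+2\mathcal D)K=2\mathcal V$, where $\mathcal V$ and $\mathcal D$ are the single and double layer heat potentials. Since $(\xi-\xi')\cdot\nu(\xi')=O(|\xi-\xi'|^2)$, we have $\mathcal D\in\mathcal S$.

The kernel of $2\mathcal V$ is $(\pi t)^{-1/2}e^{-t}\mathsf p(t,\xi-\xi')$, where $\mathsf p(t,\xi)=(4\pi t)^{-m/2}e^{-|\xi|^2/4t}$. The kernel of $J$ is the same expression with the heat kernel $\mathsf p_\Gamma$ of $\Gamma$.

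The function $\phi=|\xi-\xi'|^2$ satisfies $\Delta_\Gamma\phi=2m+O(\phi)$ and $|\nabla_\Gamma\phi|^2=4\phi+O(\phi^2)$. Hence $(\partial_t-\Delta_\Gamma)\mathsf p=O(t^{-m/2}e^{-c\phi/t})$. By Duhamel's formula, $\mathsf p-\mathsf p_\Gamma$ obeys the same bound with an extra factor $t$.

Applying $\partial_t+A_{\xi'}$ to the kernel of $2\mathcal V-J$ thus gives the kernel of some $S_1\in\mathcal S$. Integration by parts yields $2\mathcal V-J=S_1H^{-1}=S_1J^2$, so
$$K_\beta=(1-K\beta)^{-1}(1+2\mathcal D)^{-1}(1+S_1J)J.$$

For $\|f\|_\infty\le1$, the function $J_r^*f$, its gradient and its time derivative are $O(r)$, $O(1)$ and $O(1/r)$. Summation over $r$ gives (2.2). □

We measure functions on cells $\mathcal C_r(z)$ whose shape depends on the dimension:
$$\mathcal C_r(z)=Q_r(z),\quad N=D\quad(n\le3);\qquad \mathcal C_r(z)=\mathbb R\times\{|\xi'-\xi|<r\},\quad N=m\quad(n\ge4).$$
Define
$$\omega_f(r)^2=\sup_zr^{-N}\!\int_{\mathcal C_r(z)}f^2,\qquad \bar\omega_f(r)^2=\sup_zr^{-D}\!\int_{Q_r(z)}f^2,$$
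$$[f]=\sup_r r\omega_f(r),\qquad \|f\|_*=\sum_rr\omega_f(r),\qquad\Theta(f)=\sum_rr\bar\omega_f(r).$$
For $n\le3$ we have $\Theta=\|\cdot\|_*$. By covering, $\omega_f(s)\le C\omega_f(r)$ for $s\ge r$. For $f$ on $\Sigma$ and $\ell\ge2$, the definitions give
$$\|f\|_2\le C[f]\le C\|f\|_*\le C\Theta(f)\le C\|f\|_\infty,\qquad\bar\omega_f(r)\le Cr^{-2}[f],\tag{2.3}$$
$$\|f\|_*\le C\ell[f]+Ce^{-\ell}\|f\|_\infty,\qquad \Theta(f)\le C\big(\|f\|_\infty[f]\big)^{1/2}.\tag{2.4}$$

**Lemma 2.2** *For $f,g\in L_\infty(\Sigma)$ and $0<\epsilon\le1$,*
$$\|If\|_\infty\le C\Theta(f),\qquad\|If\|_*\le\epsilon[f]+C\epsilon^{-C}\|f\|_2,\tag{2.5}$$
$$\|I(fg)\|_*\le C\Theta(f)\|g\|_*,\qquad\Theta(I(fg))\le C\Theta(f)\Theta(g).\tag{2.6}$$

**Proof.** We split the kernel dyadically, as in Hedberg [8]. Put $M_sf(z)=(s^{-D}\int_{Q_s(z)}f^2)^{1/2}$. Then
$$If\le C\sum_ssM_sf,\qquad I(fg)\le C\sum_ss\,\bar\omega_f(s)M_sg.$$
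By Fubini's theorem, $\omega_{M_sf}(r)\le C\omega_f(\max\{r,s\})$, and likewise for $\bar\omega$. This proves (2.6), the first part of (2.5), and $\|If\|_*\le C\sum_ss^2\omega_f(s)$. Split the last sum at $s=c\epsilon$ and use $\omega_f(s)\le s^{-N/2}\|f\|_2$. □

**Lemma 2.3** *Let $f\in L_\infty(\Sigma)$, $\varphi_0=K^*y_0$ with $\|y_0\|_\infty\le C$, and $\ell\ge2$. Then, on $\Sigma$,*
$$\|Jf\|_\infty\le C\|f\|_\infty^{2/3}[Jf]^{1/3},\tag{2.7}$$
$$|\varphi_0Jf|\le C\,I(\varphi_0f)+C\ell^2I(Jf)+Ce^{-\ell}\|f\|_\infty.\tag{2.8}$$

**Proof.** We use the classical overshoot formula
$$J=\int_0^a e^{-sH}\frac{ds}{\sqrt{\pi s}}+\int_a^\infty\frac{\sqrt a}{\pi s\sqrt{s-a}}\,e^{-sH}J\,ds,$$
which follows from $\int_a^t s^{-1}((s-a)(t-s))^{-1/2}ds=\pi/\sqrt{at}$. Averaging over $a\in[r^2,2r^2]$ gives
$$|Jf(z)|\le\int_0^{2r^2}(e^{-sH}|f|)(z)\frac{ds}{\sqrt{\pi s}}+C\int_\Sigma\frac{r\,|Jf|}{(r+\varrho)^{D+1}}.\tag{2.9}$$
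The right hand side is at most $C(r\|f\|_\infty+r^{-2}[Jf])$, which gives (2.7).

For (2.8) we may assume $\mu=|\varphi_0(z)|\ge e^{-\ell}$. Take $r=c\mu/\ell^2$ with $c$ small. By (2.2), $|\varphi_0|\ge\mu/2$ on $Q_{2r\ell}(z)$. Multiply (2.9) by $\mu$. The part of the first integral over this ball is at most $C\,I(\varphi_0f)$. The remaining part is a Gaussian tail, bounded by $Ce^{-c\ell^2}\|f\|_\infty$. The second integral contributes at most $C(\mu/r)I(Jf)$. □

## 3 Optimality conditions, the SQP method

Let $(x_0,u_0)$ be a stationary pair of (P) with multiplier $y_0$ and switching function $\varphi_0=K^*y_0$. That is,
$$y_0=x_0-q+b'(x_0)\varphi_0,\qquad(\varphi_0+\lambda u_0)(u-u_0)\ge0\quad\text{a.e., for all }u\in[-1,1].\tag{3.1}$$
By Lemma 2.1, $\|y_0\|_\infty$ is bounded in terms of the data, independently of $\lambda$. We assume that there is a $\delta>0$ such that

(SSC) $\qquad\lambda\|h\|_2^2+\langle(1+b''(x_0)\varphi_0)v,v\rangle\ge\delta\|v\|_2^2\quad$ for all $h\in L_2$, where $v=K_{b'(x_0)}h$.

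This holds, for example, if $1+b''(x_0)\varphi_0\ge\delta$.

The method is that of [14]. Given $(x_k,y_k)$, put $\varphi_k=K^*y_k$. The next iterate $(x_{k+1},u_{k+1})$ solves

$(QP)_k$ Minimize $\ \frac12\|x-q\|_2^2+\frac\lambda2\|u\|_2^2+\frac12\langle b''(x_k)\varphi_k,(x-x_k)^2\rangle$

subject to $\ x=K(b(x_k)+b'(x_k)(x-x_k)+u)$ and $|u|\le1$.

The new multiplier $y_{k+1}$ solves
$$y=x-q+b'(x_k)\varphi+b''(x_k)\varphi_k(x-x_k),\qquad\varphi=K^*y.$$
At a solution, $(u,\varphi)$ satisfies the variational inequality in (3.1).

Write $v_k=x_k-x_0$, $\psi_k=\varphi_k-\varphi_0$ and $\tilde K=K_{b'(x_k)}$. For any feasible point of $(QP)_k$, the errors $h=u-u_0$, $v=x-x_0$, $\psi=\varphi-\varphi_0$ satisfy
$$v=\tilde K(h+e),\qquad\psi=\tilde K^*\big(v+b''(x_k)\varphi_kv+g\big),\tag{3.2}$$
where
$$e=b(x_k)-b(x_0)-b'(x_k)v_k,\qquad g=\big(b'(x_k)-b'(x_0)-b''(x_k)v_k\big)\varphi_0-b''(x_k)\psi_kv_k.$$
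In particular,
$$|e|\le Cv_k^2,\qquad|g|\le C(|\varphi_0v_k|+|\psi_k|)\,|v_k|.\tag{3.3}$$

**Lemma 3.1** *At a solution of $(QP)_k$ we have $h\psi\le-\lambda h^2$ and $(\lambda+|\varphi_0|)|h|\le4|\psi|$ a.e.*

**Proof.** Adding the two variational inequalities gives the first claim, and hence $\lambda|h|\le|\psi|$. Where $|\varphi_0|>\lambda+|\psi|$, both controls equal $-\operatorname{sign}\varphi_0$. Elsewhere $|\varphi_0h|\le\lambda|h|+2|\psi|\le3|\psi|$. □

## 4 Weighted positivity

We study $P=\Lambda\Lambda^*=(A^2-\partial_t^2)^{1/2}$, beginning with a flat model. Let $y=(t,s)\in\mathbb R^2$, $r=|y|$ and $\xi\in\mathbb R^m$. The operators $\nabla,\Delta$ act on $\xi$. Put
$$W(y,\xi)=\frac1{2\pi}\int_0^\infty\mathsf p(r\cosh\sigma,\xi)\,d\sigma .$$
Its Fourier transform in $\xi$ is the Macdonald function $\frac1{2\pi}K_0(r|\zeta|^2)$. Hence $W$ is a fundamental solution of $-\Delta_y+\Delta^2$. It is positive and smooth off the origin, and homogeneous of degree $-m$ under $(y,\xi)\mapsto(R^2y,R\xi)$.

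The dimension enters through the following inequality of Li–Yau type (cf. [10]).

**Lemma 4.1** *If $m\le2$, then $\mathcal H:=W_r+W/r-\Delta W-|\nabla W|^2/W\ge0$ for $r>0$.*

**Proof.** Put $\mu=|\xi|^2/4r$ and $\eta=1/\cosh\sigma$. Let $\mathsf E$ be the mean for the probability density proportional to $\eta^{m/2-1}e^{-\mu\eta}(1-\eta^2)^{-1/2}$ on $(0,1)$. Differentiation under the integral gives
$$\frac{r\mathcal H}W=1+\mathsf E\big[(\mu\eta-\tfrac m2)(1-\eta)\big]-\mu(\mathsf E\eta)^2=\mathsf E\frac1{1+\eta}-\mu(\mathsf E\eta)^2 .$$
The second equality follows by integrating $-(\eta^{m/2}e^{-\mu\eta})'\sqrt{(1-\eta)/(1+\eta)}$ by parts.

For $m=2$ and $\mu=0$, both $\mathsf E\eta$ and $\mathsf E(1+\eta)^{-1}$ equal $2/\pi$. Multiplying the density by a decreasing function lowers the first mean and raises the second. It therefore suffices to prove $\mu(\mathsf E\eta)^2\le2/\pi$ for $m=2$. This is clear for $\mu\le\pi/2$.

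Let $Z=\int_0^{\pi/2}e^{-\mu\sin\vartheta}d\vartheta$, so that $\mu Z\ge1-e^{-\pi\mu/2}$. Write $(1-\eta^2)^{-1/2}=1+\phi(\eta)$. Then $\int_0^1\phi\,d\eta/\eta=\log2$. Since $a(a-1)e^{-a}\le0.31$ for $a\ge0$,
$$\mu Z(\mu\mathsf E\eta-1)=-\mu e^{-\mu}+\int_0^1\mu\eta(\mu\eta-1)e^{-\mu\eta}\phi\,\frac{d\eta}\eta\le0.215-\mu e^{-\mu}.$$
For $\pi/2\le\mu\le2.4$ the right hand side is negative, so $\mu(\mathsf E\eta)^2\le1/\mu\le2/\pi$. For $\mu\ge2.4$ we get $\mu\mathsf E\eta\le1+0.215/0.97<1.23$, and $1.23^2/2.4<2/\pi$. □

A *bump* of radius $r$ at $z_0$ is a smooth function $\zeta\ge0$ supported in $\mathcal C_{2r}(z_0)$ with $|\partial_t^i\nabla^j\zeta|\le Cr^{-2i-j}$ for $2i+j\le3$. For $n\ge4$ it is required to be independent of $t$. Put $|\psi|_{z_0}=|\psi(z_0)|$ for $n\le3$, and $|\psi|_{z_0}=\|\psi(\cdot,\xi_0)\|_{L_2(\mathbb R)}$ for $n\ge4$.

**Theorem 4.2** *For each $z_0$ there are bumps $\zeta_r$ at $z_0$ such that $\mathcal G=\sum_rr^{2-N}\zeta_r$ satisfies*
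$$|\psi|_{z_0}^2\le\langle P\psi,\mathcal G\psi\rangle+C\langle P\psi,\psi\rangle\qquad\text{for all }\psi\in H^\infty(\mathbb R\times\Gamma).\tag{4.1}$$

**Proof.** *The case $n\ge4$.* Let $(2-\Delta_\Gamma)\mathcal G=2\delta_{\xi_0}$. The standard bounds for Green's function give the decomposition into bumps. For smooth complex $f$ on $\Gamma$,
$$a(f):=\operatorname{Re}\int_\Gamma\mathcal G\,\bar fAf=\int_\Gamma\mathcal G|\nabla f|^2+|f(\xi_0)|^2 .$$
The Stieltjes transform of the semicircle law gives
$$(A^2+\tau^2)^{1/2}=A+\frac1\pi\int_{-|\tau|}^{|\tau|}\sqrt{\tau^2-\mu^2}\,(A+i\mu)^{-1}d\mu .$$
Moreover, $\operatorname{Re}\int\mathcal G\bar f(A+i\mu)^{-1}f=a((A+i\mu)^{-1}f)\ge0$. Hence
$$\operatorname{Re}\int_\Gamma\mathcal G\bar f(A^2+\tau^2)^{1/2}f\ge|f(\xi_0)|^2,$$
and Plancherel's theorem in $t$ proves (4.1).

*The case $n\le3$, flat part.* Let $V$ be smooth with compact support in the closed half-space $s\ge0$. Put
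$$B_0(V,V')=\int_{s>0}\nabla_yV\cdot\nabla_yV'+\Delta V\,\Delta V',\qquad LV=W^{-1}\operatorname{div}(W\nabla V).$$
The product rule gives
$$B_0(V,WV)=B_0(\tfrac12V^2,W)+\int W\big(|\nabla_yV|^2+(LV)^2\big)-|\nabla V|^2\Delta W-\frac{(\nabla W\cdot\nabla V)^2}W .$$
By even reflection in $s$, the first term on the right equals $\frac14V(0)^2$. Integrating by parts in $\xi$ and then along rays in $y$, we obtain
$$\int W\big(V_r^2+(LV)^2\big)\ge2\int V_r\operatorname{div}(W\nabla V)=\int(W_r+W/r)|\nabla V|^2.\tag{4.2}$$
All integrals converge, since the homogeneous dimension is $m+4$. Lemma 4.1 now yields
$$B_0(V,WV)\ge\tfrac14V(0)^2.\tag{4.3}$$

We also need a Hardy inequality. Let $\rho=(r^2+|\xi|^4)^{1/4}$ and
$$\mathcal E(V)=|\nabla_yV|+|\nabla^2V|+\rho^{-1}|\nabla V|+\rho^{-2}|V|.$$
With $1$ in place of $W$, (4.2) gives $\int|\nabla V|^2/r\le B_0(V,V)$. The identity $\operatorname{div}_{y,\xi}(\rho^{-4}(2y,\xi))=m\rho^{-4}$ gives $\|\rho^{-2}V\|_2\le C(\|\nabla_yV\|_2+\|\rho^{-1}\nabla V\|_2)$. Thus
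$$\int\mathcal E(V)^2\le CB_0(V,V).\tag{4.4}$$

*The case $n\le3$, curved part.* The function $U=e^{-sP}\psi$ solves $-\Delta_yU+A^2U=0$ for $s>0$. Therefore
$$B(U,U'):=\int_{s>0}\nabla_yU\cdot\nabla_yU'+AU\,AU'=\langle P\psi,U'|_{s=0}\rangle.$$
Use normal coordinates at $z_0$ and a fixed cutoff $\chi$ equal to 1 near the origin. Take $U'=\chi^2WU$. This is admissible, because removing the ball $\rho<\epsilon$ by a cutoff produces errors $O(\epsilon^2)$.

In these coordinates $dS=(1+O(\rho^2))d\xi$ and $A+\Delta=O(\rho^2)\nabla^2+O(\rho)\nabla+1$. Hence the integrands of $B(U,\chi^2WU)$ and $B_0(\chi U,W\chi U)$ differ by at most
$$C\rho^{2-m}\mathcal E(U)^2\le C\mathcal E(U)^2$$
on the support of $\chi$. By (4.4) with a larger cutoff and elliptic regularity on $\Gamma$, the integral of this bound is at most $CB(U,U)=C\langle P\psi,\psi\rangle$. Now (4.3) gives (4.1) with $\mathcal G=4\chi^2W|_{s=0}$. This weight splits into bumps by homogeneity. □

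## 5 A Lipschitz estimate independent of λ

**Lemma 5.1** *If $\zeta$ is a bump of radius $r$ and $f,g\in L_2(\mathbb R\times\Gamma)$, then*
$$|\langle f,[\Lambda^*,\zeta]g\rangle|\le Cr^{N-1}\omega_f(r)\,\omega_g(r).$$

**Proof.** We first show that $\|[\Lambda,\zeta]\|\le C/r$ in $L_2$. With $R_\mu=(H+\mu)^{-1}$ we have $\Lambda=\frac1\pi\int_0^\infty\mu^{-1/2}(1-\mu R_\mu)d\mu$. The range $\mu<r^{-2}$ contributes $O(1/r)$ to the commutator.

For $\mu\ge r^{-2}$ the integrand of the commutator is $\mu^{1/2}R_\mu[H,\zeta]R_\mu$. Here $[H,\zeta]=O(r^{-2})+X$ with $X=-2\nabla\zeta\cdot\nabla$, and
$$R_\mu XR_\mu=XR_\mu^2-R_\mu[H,X]R_\mu^2 .$$
By the spectral theorem, $\nabla\int_{r^{-2}}^\infty\mu^{1/2}R_\mu^2\,d\mu$ is bounded uniformly in $r$. Since $\|[H,X]R_\mu\|\le Cr^{-2}$, the remaining terms are $O(r^{-2}\mu^{-3/2})$. This proves the claim.

Now split $f$ and $g$ into their parts inside and outside $\mathcal C_{4r}$. The two inner parts are handled by the bound just proved. The two outer parts contribute zero.

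By (2.1), $\Lambda$ has kernel $O(\varrho^{-D-1})$ off the diagonal. By Schur's test, its norm between $\mathcal C_{2r}$ and a shell $\mathcal C_{2s}\setminus\mathcal C_s$, $s\ge4r$, is at most $Cs^{-N-1}(rs)^{N/2}$. Summing over all dyadic $s\ge4r$ bounds the mixed terms. □

The next theorem replaces the bootstrapping argument of [14].

**Theorem 5.2** *Let $h,d\in L_\infty(\Sigma)$, $v=Jh$ and $\psi=J^*(v+d)$ on $\Sigma$. If $h\psi\le0$, then $[v]\le C\|d\|_*$.*

**Proof.** Extend $h,v,d$ by zero, and define $\psi=J^*(v+d)$ on all of $\mathbb R\times\Gamma$. Then $\psi$ is bounded and continuous. It vanishes for $t>T$ and decays exponentially as $t\to-\infty$. Hence $\Psi=\sup_z|\psi|_z$ is finite, and $\omega_\psi\le C\Psi$.

Let $\zeta$ be a bump or $\zeta=1$. Since $\Lambda^*(\zeta\psi)$ vanishes for $t>T$,
$$\langle v,\Lambda^*(\zeta\psi)\rangle=\langle h,\zeta\psi\rangle\le0.\tag{5.1}$$
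The choice $\zeta=1$ gives $\|v\|_2\le\|d\|_2$. Bumps equal to 1 on $\mathcal C_r(z)$ give, by Lemma 5.1,
$$r\omega_v(r)\le C(r\omega_d(r)+\Psi).\tag{5.2}$$

Next, (4.1) extends to $\psi$ in the form
$$|\psi|_{z_0}^2\le\sum_rr^{2-N}\langle\Lambda^*\psi,\Lambda^*(\zeta_r\psi)\rangle+C\|\Lambda^*\psi\|_2^2.$$
To see this, mollify $\psi$ in $t$ and by $e^{-\epsilon A}$. Both operations commute with $\Lambda^*$. By Lemma 5.1 the $r$-th term is $O(r)$ uniformly in $\epsilon$, so we may pass to the limit.

Insert $\Lambda^*\psi=v+d$ and use (5.1). By Lemma 5.1 and (5.2), the $r$-th term is at most
$$r^{2-N}\langle d,\Lambda^*(\zeta_r\psi)\rangle\le Cr\omega_d(r)\big(r\omega_d(r)+\Psi\big).$$
Thus $\Psi^2\le C\|d\|_*(\|d\|_*+\Psi)$. This gives $\Psi\le C\|d\|_*$, and (5.2) finishes the proof. □

## 6 Convergence of the SQP method

Let $\gamma=1$ for $n\le3$ and $\gamma=2/3$ for $n\ge4$. We call the $k$-th iterate *$\epsilon$-accurate* if
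$$\|v_k\|_*\le\epsilon,\qquad\Theta(v_k)+\|\psi_k\|_\infty+\|\varphi_0v_k\|_\infty\le\epsilon^\gamma,\qquad\|v_k\|_\infty\le\epsilon^{1/4}.$$

**Lemma 6.1** *Assume (SSC). There are $\epsilon_0,c_1>0$ with the following property. If the $k$-th iterate is $\epsilon$-accurate and $\epsilon\le\epsilon_0$, then $(QP)_k$ has a unique solution, and the next iterate is $|\log\epsilon|^{c_1}\epsilon^{1+\gamma}$-accurate.*

**Proof.** Put $\epsilon'=\epsilon^{1+\gamma}$ and $\ell=2|\log\epsilon|$, so that $e^{-\ell}\le\epsilon'$. The sign $\lesssim$ hides a factor $C\ell^C$. Let $F=Ie+|g|+Ig$, and note that $IF\le CF$. By (3.3) and Lemma 2.2,
$$\|F\|_*\le C\epsilon',\qquad\Theta(F)+\|I(\varphi_0e)\|_\infty\le C\epsilon^{2\gamma}\le C\epsilon'^{\,\gamma}.\tag{6.1}$$

*The estimate in $L_2$.* We have $\tilde K-K_{b'(x_0)}=\tilde K(b'(x_k)-b'(x_0))K_{b'(x_0)}$. For small $\epsilon$, (SSC) therefore remains true with $\delta/2$ at $(x_k,\varphi_k)$. Since $\tilde K$ is injective, $(QP)_k$ is strictly convex and has a unique solution.

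By Lemma 3.1 and (3.2),
$$0\ge\langle h,\psi\rangle+\lambda\|h\|_2^2\ge\tfrac\delta2\|\tilde Kh\|_2^2-C\epsilon'\|\tilde Kh\|_2 .$$
Thus $\bar v=Jh$ satisfies $\|\bar v\|_2\le C\epsilon'$.

*The estimate in $\|\cdot\|_*$.* By Lemma 2.1 and (3.2),
$$v=(1+S)(\bar v+Je),\qquad\psi=J^*(\bar v+d),$$
with
$$|d|\le C\big(I\bar v+|\varphi_0\bar v|+\epsilon^{1/2}|\bar v|+F\big),\qquad|\psi|\le C(I\bar v+F).$$
Since $|\varphi_0h|\le4|\psi|$, inequality (2.8) gives $|\varphi_0\bar v|\le C(\ell^2I\bar v+F+\epsilon')$. Theorem 5.2 and (2.4) now yield
$$[\bar v]\le C\ell^2\|I\bar v\|_*+C\epsilon^{1/2}\ell\,[\bar v]+C\epsilon'.$$
Apply (2.5) with parameter $c\ell^{-2}$ and absorb the terms containing $[\bar v]$. We obtain $[\bar v]\lesssim\epsilon'$, and hence $\|\bar v\|_*+\|v\|_*\lesssim\epsilon'$.

*The uniform estimates.* By (2.7), $\|\bar v\|_\infty+\|Je\|_\infty+\|v\|_\infty\lesssim\epsilon'^{\,1/3}$. It follows that $\Theta(\bar v)+\Theta(v)\lesssim\epsilon'^{\,\gamma}$. For $n\le3$ this is the preceding bound, and for $n\ge4$ we use (2.4). By (2.5) and (6.1), $\|\psi\|_\infty\lesssim\epsilon'^{\,\gamma}$. Finally, (2.8) with $f=h+e$, Lemma 3.1 and (6.1) give $\|\varphi_0v\|_\infty\lesssim\epsilon'^{\,\gamma}$. □

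**Theorem 6.2** *Let $0\le\lambda\le1$, and let $(x_0,u_0,y_0)$ satisfy (3.1) and (SSC). Put $p=2$ if $n\le3$ and $p=5/3$ if $n\ge4$. There is a $\sigma>0$, depending only on $\Omega$, $T$, $\delta$, $\|q\|_\infty$ and the bounds for $b$, with the following property. If $\|x_1-x_0\|_\infty+\|y_1-y_0\|_\infty\le\sigma$, then the SQP method generates a unique sequence, and*
$$\|x_k-x_0\|_\infty+\|y_k-y_0\|_\infty+\|(\lambda+|\varphi_0|)(u_k-u_0)\|_\infty\le2^{-p^k}\qquad(k\ge2).$$

**Proof.** The starting point is $\epsilon_1$-accurate with $\epsilon_1=C\sigma$. By Lemma 6.1, the $k$-th iterate is $e^{-l_k}$-accurate, where $l_1=-\log\epsilon_1$ and $l_{k+1}=pl_k-c_1\log l_k$. For large $l_1$ this sequence increases and $l_k\le p^{k-1}l_1$. Hence
$$p^{-k}l_{k+1}\ge l_1-c_1\sum_{j\ge1}p^{-j}\log(p^{j-1}l_1)\ge l_1/2 .$$
The multiplier equation gives $y_{k+1}-y_0=v+b'(x_k)\psi+b''(x_k)\varphi_kv+g$. Together with (3.3) and Lemma 3.1, this bounds the left hand side of the assertion by $Ce^{-l_k/4}$. The claim follows for small $\sigma$. □

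## 7 Loss of quadratic convergence in high dimension

The counterexample rests on a failure of the maximum principle for the flat version of $K^*K$. This is convolution on $\mathbb R\times\mathbb R^m$ with a kernel $0\le G\le C\varrho^{-m}$, given by
$$G*f(t,\cdot)=\frac1\pi\int_0^\infty\!\!\int_0^\infty e^{(s_1+s_2)\Delta}f(t+s_1-s_2,\cdot)\frac{ds_1ds_2}{\sqrt{s_1s_2}} .$$

**Lemma 7.1** *For all sufficiently large $m$ there are $c_0>0$ and a finite union $E=\bigcup_l\Delta_l\times B_l$, with disjoint compact intervals $\Delta_l\subset(0,1)$ and closed annuli $B_l$, such that $f=c_01_E$ satisfies*
$$G*f\le\tfrac12\ \text{ on }E,\qquad G*f(0)=3.$$

**Proof.** Put $\sigma=|\xi|^2/2m$ and $\alpha_{1,2}=(\sigma\pm t)/2$. Under the heat semigroup at time $s$, the quantity $\sigma$ becomes a random variable with mean $\sigma+s$ and variance $(4s\sigma+2s^2)/m$. The probability that it is below a given $c$ is at most $(ec/s)^{m/2}$, by the bound $(2\pi e/m)^{m/2}$ for the volume of the unit ball.

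For continuous, compactly supported $F(\alpha_1,\alpha_2)$, it follows that, as $m\to\infty$,
$$G*F\longrightarrow\mathcal JF=\frac1\pi\int_0^\infty\!\!\int_0^\infty F(\alpha_1+s_1,\alpha_2+s_2)\frac{ds_1ds_2}{\sqrt{s_1s_2}},$$
uniformly for bounded $(t,\sigma)$. Approximation from above and below extends this to indicators of rectangles.

Let $F$ be the indicator of the union of the rectangles
$$[4^i,2\cdot4^i]\times[4^{-i},2\cdot4^{-i}],\qquad1\le i\le40.$$
No point of one rectangle dominates a point of another in both coordinates. Hence $\mathcal JF\le4/\pi<4/3$ on their union. At the origin all forty contribute equally:
$$\mathcal JF(0)=40\cdot\tfrac4\pi(\sqrt2-1)^2>8.$$
Both strict inequalities persist for $G*F$ when $m$ is large.

The corresponding set in $(t,\xi)$ lies in $t>0$, and its time sections are annuli. Approximate it from inside by a set $E$ of the required form with $G*1_E(0)>8$, and put $c_0=3/G*1_E(0)$. A dilation $f\mapsto R^{-2}f(t/R^2,\xi/R)$ moves the intervals into $(0,1)$. □

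**Theorem 7.2** *There is an $n_0$ with the following property. For $n\ge n_0$, any $\Omega$ and $T$, and $\lambda=0$, there exist $b\in C_c^\infty(\mathbb R)$ and $q\in L_\infty$ such that (P) has a unique solution, this solution satisfies (SSC), and some SQP sequence with strictly convex subproblems satisfies*
$$\|x_k-x_0\|_\infty+\|y_k-y_0\|_\infty\to0,\qquad\|x_k-x_0\|_2\ge\vartheta^{\,p^k}\quad\text{for all }k,$$
*with constants $0<\vartheta<1$ and $1<p<2$.*

**Proof.** Shift time so that the interval is $(-T/2,T/2)$. Use graph coordinates over the tangent plane at a point of $\Gamma$. From now on $\varrho$, when written without arguments, is the distance to the origin.

Choose $b\in C_c^\infty$ with $|b|\le1$ and $b(x)=-\beta x^2/2$ for $|x|\le2\|K\|_{L_\infty\to L_\infty}+1$, where $0<\beta\le T^{-2/3}/2$ is small. We then choose small numbers $\theta$, $\kappa$, $a_1$, in this order. The symbol $o(\cdot)$ refers to $a_1\to0$ and is uniform in $k$.

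*Step 1: a chain of amplifiers.* Let $R_j=\theta^j$ and $f_j=R_j^{-2}f(t/R_j^2,\xi/R_j)$, with support $E_j$. Take $\theta$ so small that all $\Delta_l\subset(\theta^2,1)$. Put
$$F_{j,\nu}=-\sum_{i=0}^\nu(-2)^if_{j+i}.$$
We claim that for small $\theta$, large $j$ and all $\nu\ge1$,
$$(-2)^{-i}(1+K^*KF_{j,\nu})\ge\tfrac13\ \text{ on }E_{j+i}\quad(0\le i\le\nu),\qquad|K^*KF_{j,\nu}(0)|\ge2^\nu.\tag{7.1}$$

On $E_{j+i}$, the function $G*f_{j+i'}$ is close to 3 for $i'<i$, and is $O(\theta^{m(i'-i)})$ for $i'>i$. Since $1-3\sum_{i'<i}(-2)^{i'}=(-2)^i$, the quantity $(-2)^{-i}(1+G*F_{j,\nu})$ is close to $1-G*f_{j+i}\ge\frac12$ there. Also $G*F_{j,\nu}(0)=(-2)^{\nu+1}-1$.

By the proof of Lemma 2.1, the kernel of $K$ differs from that of $2\mathcal V$ by $O(\varrho(z,z')^{1-n})$. As $z,z'\to0$, it therefore differs from the flat kernel by $o(\varrho(z,z')^{-n})$. Consequently the kernel of $K^*K$ is $G(z-z')+o(\varrho(z,z')^{-m})$. The resulting errors are small multiples of $2^i$ and $2^\nu$, respectively. This proves (7.1).

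*Step 2: the predicted iterates.* Put $w_R=R^{-1}(1+\varrho/R)^{-n}$. Direct integration gives, for $n>3$,
$$\Theta(w_R)\le C,\qquad I(w_R^2)\le Cw_R,\qquad\Theta(Iw_R)+\Theta(\varrho w_R)\le CR.\tag{7.2}$$
For $g$ supported in $Q_{CR}(0)$, Hölder's inequality gives
$$Ig\le CR^2\Big(R^{-D}\int|g|^{D+1}\Big)^{1/(D+1)}w_R.\tag{7.3}$$

Given $a=a_k$, let $\nu_k=\lceil\kappa\log_2(1/a)\rceil$ and $M_k=2^{\nu_k}a\approx a^{1-\kappa}$. Let $j_k$ be the least even integer with $R_{j_k}\le a^{1/3}$. We call $j_k\le j\le j_k+\nu_k$ the indices of *stage $k$*. For them $R_j=a^{1/3+O(\kappa)}$. Define
$$F_k=aF_{j_k,\nu_k},\qquad X_k=KF_k,\qquad Y_k=K^*X_k,$$
$$Z_k=\beta K^*\big(\tfrac12K(X_k^2)+Y_kX_k\big),\qquad a_{k+1}=Z_k(0).$$
By (7.1)–(7.3),
$$M_k\le|Y_k(0)|,\qquad\|Y_k\|_\infty\le C\Theta(X_k)\le CM_k,\qquad IF_k\le a^{1-O(\kappa)}w_{R_{j_k}}.\tag{7.4}$$

The function $Y_k$ is the trace of a backward solution with flux $X_k$. Half the square of that solution is a subsolution with flux $Y_kX_k$. Hence $K^*(Y_kX_k)\ge Y_k^2/2$; this is the inequality of Córdoba and Córdoba [4] in our setting. Since $K$ is positive, (7.4) and Lemma 2.2 give
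$$cM_k^2\le a_{k+1}\le\|Z_k\|_\infty\le CM_k^2.\tag{7.5}$$
Thus $a_{k+1}\approx a_k^{2-2\kappa}$, and different stages are disjoint.

The argument of $K^*$ in $Z_k$ is bounded by $a^{5/3-O(\kappa)}$, and $R_{j_{k+1}}\le a^{2/3-O(\kappa)}$. By (2.2),
$$Z_k=a_{k+1}(1+o(1))\quad\text{on }\operatorname{supp}F_{k+1}.\tag{7.6}$$

*Step 3: the data.* We realize $F_k$ by thin bang-bang pulses. For $j$ in stage $k$, divide each interval $R_j^2\Delta_l$ into $\lceil a^{-1/4}\rceil$ equal parts. From each part keep a closed subinterval whose relative length is the value of $|F_k|/2$ on $E_j$. This value is at most $a^{1/3-O(\kappa)}$. Let $\mathcal T_k$ be the union of the kept intervals, and let $\Pi_k$ consist of the points of $\operatorname{supp}F_k$ with $t\in\mathcal T_k$.

Put $u_0=(-1)^j$ for $R_{j+1}^2<t<R_j^2$, $j\ge j_1$, and $u_0=1$ otherwise. Then $F_k$ has the sign of $-u_0$. The admissible perturbation $h_k=-2u_01_{\Pi_k}$ has the same time average as $F_k$ on every part.

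Let $\mathsf d(t)$ be the distance from $t$ to $\{0,T/2\}\cup\{R_j^2:j\ge j_1\}$. Choose disjoint compact intervals $\Delta_l'\subset(\theta^2,1)$ containing the $\Delta_l$ in their interiors. Choose $C^2$ functions $0\le\chi_l\le1$ that equal $\operatorname{dist}(\cdot,B_l)^3$ near $B_l$, are positive off $B_l$, and equal 1 for large $|\xi|$.

Define $\varphi_0=-u_0\phi$, where $\phi=\mathsf d^{2/3}$ except for $t\in R_j^2\Delta_l'$ with $j$ in some stage $k$. For these $t$ put
$$\phi=\chi_l(\xi/R_j)\,\mathsf d^{2/3}+\big(1-\chi_l(\xi/R_j)\big)\min\big\{\mathsf d^{2/3},\ a_k^{3/2}+C_1\operatorname{dist}(t,\mathcal T_k)^{2/3}\big\}.$$
For large $C_1$, the minimum equals $\mathsf d^{2/3}$ at the ends of $R_j^2\Delta_l'$. We have $|\varphi_0|=a_k^{3/2}$ on $\Pi_k$, and $|\varphi_0|\le C\varrho$ everywhere.

The function $\varphi_0$ is $2/3$-Hölder continuous in $t$ and vanishes at the final time. On the modified intervals,
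$$\|(1-e^{s\Delta_\Gamma})\varphi_0(t)\|_\infty\le CR_j^{4/3}\min\{1,s/R_j^2\}\le Cs^{2/3}.$$
Extend $\varphi_0$ by zero after the final time, and to a compactly supported Hölder function before the initial time. By (2.1), $\Lambda^*\varphi_0$ is bounded. By Lemma 2.1, $\varphi_0=K^*y_0$ on $\Sigma$ with $y_0\in L_\infty$.

Let $x_0$ be the state of $u_0$, and put $q=x_0+b'(x_0)\varphi_0-y_0$. Then (3.1) holds. So does (SSC), because $\beta|\varphi_0|\le\frac12$. For any feasible pair $(x_0+v,u_0+h)$, the cost exceeds that of $(x_0,u_0)$ by
$$\langle\varphi_0,h\rangle+\tfrac12\langle(1-\beta\varphi_0)v,v\rangle\ge\tfrac14\|v\|_2^2.$$
Hence $(x_0,u_0)$ is the unique solution of (P).

*Step 4: the undecided set is negligible.* Fix $k$, write $a=a_k$, and put
$$\mathcal N_k=\{|\varphi_0|\le a^{1-2\kappa}\}\setminus\Pi_k.$$
We claim that
$$\Theta(J(h-F_k))=o(a)\quad\text{whenever }|h|\le2\text{ and }h=h_k\text{ off }\mathcal N_k.\tag{7.7}$$

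For bounded $g$, let $\tilde g$ be its primitive in time and $\|g\|_{1,\infty}=\int\|g(t)\|_\infty dt$. Then $\|J_rg\|_{1,\infty}\le Cr\|g\|_{1,\infty}$. Integration by parts gives $\|J_rg\|_\infty\le C\|\tilde g\|_\infty/r$. Since $s\bar\omega_F(s)\le C\|F\|_{L_2(L_\infty)}$ for every $F$, we obtain
$$s\,\bar\omega_{J_rg}(s)\le C\big(\|g\|_{1,\infty}\|\tilde g\|_\infty\big)^{1/2}.$$
Use this for $r,s\ge a^2$, and the supremum norm for smaller radii. For $|g|\le C$ the result is
$$\Theta(Jg)\le C|\log a|^2\big(\|g\|_{1,\infty}\|\tilde g\|_\infty\big)^{1/2}+Ca^2.\tag{7.8}$$
For $g=h_k-F_k$ we have $\|g\|_{1,\infty}\le CM_k$ and $\|\tilde g\|_\infty\le CM_ka^{1/4}$. Thus $\Theta(J(h_k-F_k))\le a^{9/8-O(\kappa)}$.

It remains to estimate $J1_{\mathcal N_k}$, since $J$ is positive. The modifications of $\phi$ in earlier stages produce no points of $\mathcal N_k$, because $a_{k-1}^{3/2}>a^{1-2\kappa}$. Hence every point of $\mathcal N_k$ is of one of the following types:

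1. $\mathsf d(t)\le a^{3/2-3\kappa}$;
2. $0<t<R_{j_{k+1}}^2\le a^{4/3-O(\kappa)}$;
3. $0<\operatorname{dist}(t,\mathcal T_k)\le Ca^{3/2-3\kappa}$;
4. $t\in\mathcal T_k\cap R_j^2\Delta_l$ and $0<\operatorname{dist}(\xi/R_j,B_l)\le a^{1/6}$.

In the last case we used $\chi_l\le a^{1-2\kappa}\mathsf d^{-2/3}\le a^{5/9-O(\kappa)}$.

The times of types 1–3 have total measure at most $a^{5/4-O(\kappa)}$. By (7.8) and $\|\tilde g\|_\infty\le\|g\|_{1,\infty}$, their contribution is $o(a)$.

The set $\Pi'$ of type 4 is built like $\Pi_k$, with each $B_l$ replaced by a layer of width $a^{1/6}$. Let $F'$ be the corresponding analogue of $|F_k|$. By (7.8), $\Theta(J(2\cdot1_{\Pi'}-F'))=o(a)$. By (7.3), $\Theta(JF')\le CM_ka^{1/(6D+6)}$, which is $o(a)$ for small $\kappa$. This proves (7.7).

*Step 5: the actual iterates.* Start the method at $x_1=x_0+X_1$, $y_1=y_0+X_1$. We show by induction that
$$\Theta(v_k-X_k)+\|\psi_k-Y_k\|_\infty\le a_k^{1-\kappa/2},\qquad\|v_k\|_\infty\le1.\tag{7.9}$$
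The first bound is $o(M_k)$. For $k=1$ the claim is clear.

Assume (7.9) for $k-1$, and write $a=a_k$. The subproblem $(QP)_{k-1}$ is strictly convex, since $1-\beta\varphi_{k-1}\ge\frac14$. Minimize it under the additional restriction $h=h_k$ off $\mathcal N_k$. The minimizer satisfies (3.2) with
$$e=\tfrac\beta2v_{k-1}^2,\qquad g=\beta\psi_{k-1}v_{k-1}.$$
We simplify (3.2) by three replacements. Each changes $v$ by $o(a)$ in $\Theta$, and $\psi$ by $o(a)$ uniformly.

- We replace $h$ by $F_k$. This is justified by (7.7) and Lemma 2.1.
- In $e$ and $g$ we replace $v_{k-1},\psi_{k-1}$ by $X_{k-1},Y_{k-1}$. By (2.6), (7.9) and (7.5), the error is $o(M_{k-1}^2)=o(a)$.
- We replace $\tilde K$ by $K$ and drop $\beta\varphi_{k-1}v$. Indeed, $IF_k$, $I(X_{k-1}^2)$ and $|Y_{k-1}X_{k-1}|$ are each bounded by $a^{1-O(\kappa)}w_R$ with some $R\le a^{1/6}$. The difference $\tilde K-K=\tilde Kb'(x_{k-1})K$ introduces a further operator $I$, and $|\varphi_{k-1}|\le C\varrho+CM_{k-1}$. By (7.2), the error is at most $a^{7/6-O(\kappa)}$.

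We arrive at
$$\Theta\big(v-X_k-\tfrac\beta2K(X_{k-1}^2)\big)+\|\psi-Y_k-Z_{k-1}\|_\infty=o(a).\tag{7.10}$$

On $\Pi_k$, relations (7.1), (7.6) and (7.10) give $u_0\psi\ge a/4>|\varphi_0|$. So $\varphi=\varphi_0+\psi$ has the sign of $u_0$ there, while $u=-u_0$. Off $\Pi_k\cup\mathcal N_k$ we have $|\psi|\le CM_k<|\varphi_0|$ and $u=u_0$. On $\mathcal N_k$ the variational inequality holds by minimality. It therefore holds everywhere, and the restricted minimizer is the solution of $(QP)_{k-1}$.

By (7.5) and (7.10), the first sum in (7.9) is at most $Ca$. By (2.7), $\|v_k\|_\infty\le CM_k^{1/3}$. This closes the induction. It also shows that $x_k\to x_0$ and $y_k\to y_0$ uniformly.

Finally, (7.4) and (7.9) give $\Theta(v_k)\ge cM_k$. Since $\Theta(v_k)\le C(r+r^{1-D/2}\|v_k\|_2)$ for every radius $r$, we get $\|v_k\|_2\ge a_k^C$. By (7.5), $a_{k+1}\ge a_k^{2-\kappa}$. The theorem follows with $p=2-\kappa$. □

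Every tail of this sequence is again an SQP sequence, so the loss occurs for starting points arbitrarily close to the solution. At $\lambda=0$ and under (SSC), the worst-case r-order of the states is thus at least 2 for $n\le3$ and lies in $[5/3,2)$ for $n\ge n_0$. We have not estimated $n_0$. The cases $4\le n<n_0$, and the sharpness of $5/3$, remain open.
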